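\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sm}{\mathcal S_\mu}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Hamiltonicity Decides Worst-Case Acceleration of Fixed-Weight DFIX on Symmetric Diagonally Dominant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed fixed point method DFIX solves a linear system over a strongly connected network in which each node holds one equation. On a given network it is known to need $O(1/\eps)$ iterations per digit when the Jacobi matrix has infinity norm at most $1-\eps$. We determine how far this dependence on $\eps$ can be improved, in the worst case over symmetric systems with positive diagonal, by choosing nonnegative consensus weights and local relaxation parameters as functions of the network and of $\eps$. If these are constant in time, the optimal order is $1/\sqrt\eps$ when the network has a Hamiltonian cycle and $1/\eps$ when it has none. Deciding which case occurs is therefore NP-complete. If the weights must also be symmetric, the order $1/\sqrt\eps$ is possible only on the complete graph, where the optimal convergence factor is exactly that of the heavy ball method. Periodically varying weights achieve $O(1/\sqrt\eps)$ on every strongly connected network.
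\end{abstract}

\section{Introduction}

Suppose that $n\ge2$ nodes of a directed network must each compute the solution $y^*$ of
\begin{equation}\label{eq:ls}
Ay=b,
\end{equation}
where $A\in\R^{n\times n}$ and node $i$ knows only the $i$-th equation. Jakoveti\'c, Kreji\'c, Krklec Jerinki\'c, Malaspina and Micheletti \cite{dfix} introduced the method DFIX for this task. Every node keeps an estimate of the whole of $y^*$. In one iteration it corrects its own coordinate of that estimate and then takes a weighted average with its neighbours. They proved linear convergence on strongly connected networks when the underlying iteration matrix has infinity norm $\mu<1$. On a given network their bound amounts to $O(1/\eps)$ iterations per digit, where $\eps=1-\mu$.

The motivating application in \cite{dfix} is kriging, where $A$ is symmetric. For symmetric diagonally dominant systems a centralized solver needs only $O(1/\sqrt\eps)$ iterations per digit, using successive overrelaxation (SOR) \cite{kahan,varga} or the heavy ball method \cite{polyak}. DFIX has a relaxation parameter at each node and a weight on each link, so it is natural to ask whether some choice of them gives the same gain. We study this question in the worst case over symmetric matrices with positive diagonal whose Jacobi matrix has infinity norm at most $\mu$. As in \cite{dfix}, the weights are nonnegative and the sparsity of $A$ need not follow the network. The parameters may depend on the network and on $\mu$, but not otherwise on $A$.

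For parameters that are constant in time, the answer depends only on whether the network has a Hamiltonian cycle. If it has one, the optimal number of iterations per digit has order $1/\sqrt\eps$. If it has none, the order is $1/\eps$, so the dependence on $\eps$ proved in \cite{dfix} cannot be improved. No intermediate order occurs. For example, DFIX can be accelerated on the $10\times10$ nearest-neighbour grid but not on the $11\times11$ grid. The substance of this result is the lower bound. We show that acceleration forces the commute times of the consensus Markov chain to be nearly of the form $c_i+c_j$. Together with stability, this forces a Hamiltonian cycle, even if some weights tend to zero and some relaxation parameters tend to infinity as $\eps\to0$. The constant in this lower bound depends only on $n$, but it comes from a compactness argument and is not explicit.

Two further results show the role of the assumptions on the weights. If the weights may vary periodically, every strongly connected network admits $O(1/\sqrt\eps)$ iterations per digit. If they are fixed and symmetric, like the Metropolis weights in the experiments of \cite{dfix}, then a single missing link prevents acceleration. In that case we prove an explicit lower bound of order $n/(m\eps)$ for small $\eps$, where $m$ is the minimum degree, and regular expanders attain it. On the complete graph, suitable symmetric weights give DFIX exactly the heavy ball factor, although the method has no momentum term.

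Linear convergence has been proved for related schemes in which each agent updates its own block and averages the others \cite{bianchi,dop}. Acceleration over networks is usually obtained by changing the algorithm, through additional variables or communication rounds \cite{scaman,xin}; our lower bounds concern DFIX and do not apply to such methods. Exact worst-case rates have recently been studied for gradient tracking \cite{tian}. We know of no earlier lower bound for DFIX that holds over all weights and relaxation parameters, and no earlier characterization of the networks on which it can be accelerated.

Several of our tools come from other work. Bounding a convergence factor through an analytic function that omits a ray is the gain margin method of Khargonekar and Tannenbaum \cite{kt}, which Ugrinovskii, Petersen and Shames \cite{ups} applied to centralized first-order methods. The SOR estimate that we use on a Hamiltonian cycle is essentially due to Kahan \cite{kahan,varga}. Our combinatorial lemma is a small extension of the theorem that strongly connected locally in-semicomplete digraphs are Hamiltonian \cite{bj,bhp}. Hamiltonian cycles are also known to minimize the mean hitting time among doubly stochastic chains \cite{litvak,borkar}. That is a different extremal problem, and here the stationary distribution is not prescribed.

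Section 2 describes the method and defines its worst-case factor. The dichotomy for fixed networks is proved in Section 3. Section 4 treats time-varying weights and Section 5 treats symmetric weights. Section 6 concludes.

\section{Preliminaries}

Let $\G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. Its diameter is denoted by $\delta$. It is \emph{Hamiltonian} if some directed cycle passes through every node exactly once. We keep the two assumptions of \cite{dfix}.

\medskip
\noindent{\bf Assumption A1.} $\G$ is strongly connected and every node has a self-loop.

\medskip
\noindent{\bf Assumption A2.} $W=[w_{ij}]$ is row stochastic, and $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$.

\medskip
Let $u_1,\dots,u_n$ be the coordinate vectors, $\one$ the all-ones vector and $J=\one\one^T$. Put $D=\diag(a_{11},\dots,a_{nn})$ and let $\Omega=\diag(\omega_1,\dots,\omega_n)$ contain arbitrary real relaxation parameters. DFIX based on Jacobi overrelaxation updates the estimate $x_i^k\in\R^n$ of node $i$ by
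\begin{equation}\label{eq:dfix}
\hat x_i^{k+1}=x_i^k-\frac{\omega_i}{a_{ii}}\,(Ax_i^k-b)_i\,u_i,
\qquad
x_i^{k+1}=\sum_{j=1}^n w_{ij}\hat x_j^{k+1}.
\end{equation}
With equal $\omega_i$ this is the method called DFIX-JOR in \cite{dfix}. The errors $e_i^k=x_i^k-y^*$, stacked into $E^k\in\R^{n^2}$, satisfy $E^{k+1}=TE^k$, where
\[
T=(W\otimes I)\diag(\widehat M_1,\dots,\widehat M_n),\qquad
\widehat M_i=I-\omega_iu_iu_i^TD^{-1}A .
\]

\begin{definition}
For $\mu\in(0,1)$, let $\Sm$ be the set of real symmetric matrices $A$ with positive diagonal and $\|I-D^{-1}A\|_\infty\le\mu$. The \emph{worst-case factor} and the \emph{optimal factor} are
\[
R(W,\Omega,\mu)=\sup_{A\in\Sm}\rho(T),\qquad
R^*(\G,\mu)=\inf_{W,\Omega}R(W,\Omega,\mu),
\]
where $\rho$ is the spectral radius and $W$ ranges over the matrices satisfying A2.
\end{definition}

A factor $R<1$ corresponds asymptotically to $\ln10/\ln(1/R)$ iterations per digit from the worst starting point. For $R$ near $1$ this is of order $1/(1-R)$. Throughout the paper,
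\[
\eps=1-\mu,\qquad q=\frac{\mu}{1+\sqrt{1-\mu^2}} .
\]
Thus $(1+q^2)\mu=2q$, and $1-q\sim\sqrt{2\eps}$ as $\eps\to0$.

Theorem 1 of \cite{dfix}, with the constant given by its proof, states that for $\Omega=I$ the norm $\|E^k\|_\infty$ is multiplied by at most $1-w_{\min}^\delta\eps$ in every $\delta$ iterations. Here $w_{\min}$ is the smallest positive weight. Equal weights within each row give $w_{\min}\ge1/n$, and hence
\begin{equation}\label{eq:source}
R^*(\G,\mu)\le1-\frac{\eps}{\delta n^\delta}.
\end{equation}

\begin{remark}\label{rem:norm}
Replacing $A$ by $D^{-1/2}AD^{-1/2}$ conjugates $T$ by $I\otimes D^{1/2}$. We therefore always work with
\[
A=I-F-F^T,\qquad F\text{ strictly lower triangular},\qquad \big\|\,|F+F^T|\,\big\|_2\le\mu .
\]
The norm bound holds because the entrywise absolute value $|F+F^T|$ is symmetric and is similar to the absolute value of the original Jacobi matrix. In particular, the eigenvalues of $A$ lie in $[1-\mu,1+\mu]$, $\|F\|_2\le\mu$, and
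\begin{equation}\label{eq:numrad}
|x^*Fx|\le\tfrac12\,|x|^T|F+F^T|\,|x|\le\tfrac\mu2\|x\|_2^2\qquad(x\in\mathbb C^n).
\end{equation}
\end{remark}

\begin{remark}\label{rem:cont}
The spectral radius is uniformly continuous on bounded sets of matrices, so $R(W,\Omega,\mu)$ is continuous in $W$. To bound $R^*$ from above we may thus use any row stochastic $W$ supported on $\G$, even if some links or self-loops receive weight zero.
\end{remark}

Under A1 and A2, $W$ is the transition matrix of an irreducible aperiodic Markov chain, which moves against the direction of the links. Let $\pi$ be its stationary distribution and put
\[
\Pi=\diag(\pi),\qquad Z=\sum_{k\ge0}(W^k-\one\pi^T),\qquad Y=Z\Pi^{-1}.
\]
Let $H_{ij}$ be the expected time to reach $j$ from $i$, with $H_{ii}=0$, and let $C_{ij}=H_{ij}+H_{ji}$ be the \emph{commute time}. Given a state $o$ and $k,l\ne o$, let $N_{kl}$ be the expected number of visits to $l$ before reaching $o$, starting at $k$ and counting time $0$. We use two standard identities \cite[Section 2.2]{af}:
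\begin{equation}\label{eq:markov}
H_{ij}=Y_{jj}-Y_{ij},\qquad N_{kl}=\pi_l(H_{ko}+H_{ol}-H_{kl}).
\end{equation}
Since $N_{ll}\ge1$ and $o$ is arbitrary, the second one gives
\begin{equation}\label{eq:Clow}
C_{ij}\ge1/\pi_j\qquad(i\ne j).
\end{equation}

Finally, define
\[
p(z)=\det(zI-W),\qquad Q(z)=(zI-W)^{-1}W,\qquad p_i(z)=p(z)\big(1+\omega_iQ_{ii}(z)\big).
\]
The entries of $pQ$ are polynomials of degree less than $n$, so each $p_i$ is a real monic polynomial of degree $n$. For any stochastic matrix whose eigenvalue $1$ is simple, $p'(1)=\prod_{\lambda\ne1}(1-\lambda)>0$.

\section{Fixed Network}

We begin by reducing the eigenvalue problem for $T$ to one of order $n$. The symbol $\odot$ denotes the entrywise product.

\begin{lemma}\label{lem:det}
If $A$ has unit diagonal, then, as rational functions of $z$,
\[
\det(zI-T)=p(z)^n\det\big(I+\Omega\,(A\odot Q(z))\big).
\]
\end{lemma}

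\begin{proof}
Identify a stacked error with the $n\times n$ matrix $E$ whose $i$-th row is $e_i^T$. Then $TE=WE-\mathcal U\mathcal LE$, where $(\mathcal LE)_i=\omega_i\sum_ja_{ij}E_{ij}$ and $\mathcal Ur=W\diag(r)$. The map $E\mapsto(zI-W)E$ has determinant $p(z)^n$. The matrix $(zI-W)^{-1}\mathcal Ur$ has entries $Q_{ij}(z)r_j$, so $\mathcal L$ sends it to $\Omega(A\odot Q(z))r$. The claim follows from Sylvester's identity $\det(I+XX')=\det(I+X'X)$.
\end{proof}

The next lemma contains all that we use about fast convergence. Its proof needs only systems in which a single pair of unknowns is coupled.

\begin{lemma}\label{lem:main}
Let A1 and A2 hold and let $R=R(W,\Omega,\mu)<1$.
\begin{enumerate}
\item[(a)] For every $i$, the roots of $p_i$ lie in $|z|\le R$, $\omega_i>0$, and the number $c_i=(1-1/\omega_i)/\pi_i$ satisfies
\begin{equation}\label{eq:margin}
c_i\le\frac1{\pi_i}-2^{-n}p'(1).
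\end{equation}
\item[(b)] For all $i\ne j$, $\ (1-R)\,|C_{ij}-c_i-c_j|\le8\eps/\mu^2$.
\item[(c)] $R\ge q^{2/(\delta+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ne j$ and $0\le t\le\mu$, the matrix $A=I-t(u_iu_j^T+u_ju_i^T)$ belongs to $\Sm$. By Lemma \ref{lem:det}, the corresponding $\det(zI-T)$ is the product of $\prod_{l\ne i,j}p_l$ and the polynomial
\begin{equation}\label{eq:factor}
p_ip_j-t^2\omega_i\omega_j\,(pQ_{ij})(pQ_{ji}).
\end{equation}
Hence \eqref{eq:factor} has no root in $|z|>R$.

(a) Taking $t=0$ locates the roots of $p_i$. As $p_i$ is real and monic, it follows that $0<p_i(1)\le2^n$. From $Q(z)=\sum_{k\ge1}W^kz^{-k}$, valid for $|z|>1$, we obtain the expansion
\begin{equation}\label{eq:laurent}
Q(z)=\frac{\one\pi^T}{z-1}+\one\pi^T+Z-I+O(z-1).
\end{equation}
Thus $p_i(1)=\omega_i\pi_ip'(1)$. Therefore $\omega_i>0$ and $1/\pi_i-c_i=1/(\omega_i\pi_i)\ge2^{-n}p'(1)$.

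(b) Consider the rational function
\[
\psi=\frac{\omega_i\omega_j(pQ_{ij})(pQ_{ji})}{p_ip_j}
=\frac{Q_{ij}Q_{ji}}{(1/\omega_i+Q_{ii})(1/\omega_j+Q_{jj})}.
\]
By (a) it is analytic in $|z|>R$, and it vanishes at infinity. By \eqref{eq:laurent},
\begin{align*}
(z-1)\,Q_{ij}/\pi_j&=1+(z-1)(1+Y_{ij})+O((z-1)^2),\\
(z-1)(1/\omega_i+Q_{ii})/\pi_i&=1+(z-1)(1+Y_{ii}-c_i)+O((z-1)^2),
\end{align*}
and likewise with $i$ and $j$ exchanged. With \eqref{eq:markov} this gives
\[
\psi(1)=1,\qquad \psi'(1)=Y_{ij}+Y_{ji}-Y_{ii}-Y_{jj}+c_i+c_j=-(C_{ij}-c_i-c_j).
\]
Since \eqref{eq:factor} has no root in $|z|>R$ for any $t\in[0,\mu]$, the function $\psi$ omits the ray $[\mu^{-2},\infty)$ there. So the principal square root $f=\sqrt{1-\mu^2\psi}$ is analytic in $|z|>R$ and has positive real part. Carath\'eodory's inequality on the disc $|z-1|<1-R$ gives $(1-R)|f'(1)|\le2f(1)$. Here $f(1)=\sqrt{1-\mu^2}$ and $f'(1)=-\mu^2\psi'(1)/(2f(1))$. Hence
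\[
(1-R)|\psi'(1)|\le4(1-\mu^2)/\mu^2\le8\eps/\mu^2 .
\]

(c) Choose $i,j$ such that the distance from $j$ to $i$ is $\delta$. At infinity, $Q_{ij}=O(z^{-\delta})$ and $Q_{ji}=O(z^{-1})$. The function
\[
\frac{1-f}{1+f}=\frac{\mu^2\psi}{(1+f)^2}
\]
maps $|z|>R$ into the unit disc, vanishes at infinity to order at least $\delta+1$, and equals $q^2$ at $z=1$. The Schwarz lemma in the variable $1/z$ gives $q^2\le R^{\delta+1}$.
\end{proof}

By part (b), the ratio $(1-R)/\eps$ can become large as $\eps\to0$ only if all the commute times approach $c_i+c_j$. To draw a conclusion about the graph we need the following lemma. The case $\K=\mathcal V$ is, up to reversal of arcs, a theorem of Bang-Jensen, Huang and Prisner \cite{bhp}. We use R\'edei's theorem \cite{redei}: a digraph in which every two distinct vertices are joined by an arc has a directed path through all its vertices.

\begin{lemma}\label{lem:graph}
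Let $\HH$ be a digraph on $\mathcal V$ and let $\emptyset\ne\K\subseteq\mathcal V$. Suppose that
\begin{enumerate}
\item[(1)] the subgraph $\HH[\K]$ induced by $\K$ is strongly connected;
\item[(2)] every vertex outside $\K$ has an in-neighbour and an out-neighbour in $\K$;
\item[(3)] if $i\in\K$, $i\to j$, $i\to k$ and $j\ne k$, then $j\to k$ or $k\to j$.
\end{enumerate}
Then $\HH$ is Hamiltonian.
\end{lemma}

\begin{proof}
If $\K=\{i\}$, then $i\to v\to i$ for every $v\ne i$. By (3) and R\'edei's theorem there is a path through all these $v$, and $i$ closes it to a cycle.

Otherwise let $\Gamma$ be a longest cycle in $\HH[\K]$, and write $i^+$ for the successor of $i$ on $\Gamma$. If $v\notin\Gamma$ has an in-neighbour on $\Gamma$, then
\begin{equation}\label{eq:alt}
i\to v\to i^+\ \text{ for some }i\in\Gamma,\qquad\text{or}\qquad i\to v\ \text{ for all }i\in\Gamma .
\end{equation}
Indeed, if the first alternative fails, then by (3) each arc $i\to v$ with $i\in\Gamma$ forces $i^+\to v$.

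Suppose that $\Gamma$ misses a vertex of $\K$. By (1), some $v\in\K\setminus\Gamma$ has an in-neighbour on $\Gamma$. The first alternative in \eqref{eq:alt} gives a longer cycle at once. In the second, take a shortest path in $\HH[\K]$ from $v$ to $\Gamma$, and call its end $i^+$. Replacing the arc $i\to i^+$ by $i\to v$ followed by this path again gives a longer cycle. So $\Gamma$ covers $\K$.

Now let $v\notin\K$. By (2) and \eqref{eq:alt} there is $i\in\K$ with $i\to v\to i^+$; in the second alternative, choose $i^+$ to be an out-neighbour of $v$. Assign $v$ to one such $i$. By (3) and R\'edei's theorem, the vertices assigned to $i$ can be ordered along a path. Inserting this path between $i$ and $i^+$, for each $i$, gives a Hamiltonian cycle.
\end{proof}

\begin{prop}\label{prop:rigid}
For each $n\ge2$ there is $\eta_n>0$ with the following property. If $\G$ and $W$ satisfy A1 and A2, and real numbers $c_1,\dots,c_n$ satisfy \eqref{eq:margin} and
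\[
|C_{ij}-c_i-c_j|\le\eta_n\qquad\text{for all }i\ne j,
\]
then $\G$ is Hamiltonian.
\end{prop}

\begin{proof}
Put $\Delta_{ij}=C_{ij}-c_i-c_j$ for $i\ne j$, $\Delta_{ii}=0$, $\eta=\max|\Delta_{ij}|$ and $\gamma_{ij}=w_{ij}/\pi_j$. Then
\begin{equation}\label{eq:sums}
\sum_j\gamma_{ij}\pi_j=1,\qquad\sum_i\pi_i\gamma_{ij}=1 .
\end{equation}
Assume $\eta\le1$, and note that $c_i<1/\pi_i$ by \eqref{eq:margin}.

\emph{Step 1: uniform bounds.} Let $o$ maximize $\pi_o$, so that $c_o<1/\pi_o\le n$. We claim that
\begin{equation}\label{eq:bounds}
H_{ko}\le2n,\qquad\gamma_{kl}\le2n+3\qquad\text{for all }k,l .
\end{equation}
For $l\ne o$, \eqref{eq:markov} gives
\[
1+w_{ll}\le N_{ll}=\pi_lC_{lo}\le\pi_l(c_l+c_o+1)\le1+(n+1)\pi_l .
\]
Hence $\gamma_{ll}\le n+1$, and for $k\neq o$ we have $H_{ko}=\sum_{l\ne o}N_{kl}\le\sum_{l\ne o}N_{ll}\le2n$. For distinct $k,l\ne o$ we have $w_{kl}\le N_{kl}$, so
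\[
\gamma_{kl}\le\frac{N_{kl}}{\pi_l}+\frac{N_{lk}}{\pi_k}=C_{ko}+C_{lo}-C_{kl}\le2c_o+3\le2n+3 .
\]
Finally, $\gamma_{ko}$ and $\gamma_{ol}$ are at most $1/\pi_o\le n$ for all $k,l$, by \eqref{eq:sums}. This proves \eqref{eq:bounds}.

\emph{Step 2: a quadratic relation between the weights.} Let $L=\Pi(I-W)$. Then $\one^TL=0$ and $YL=Z(I-W)=I-\one\pi^T$, so $L^TYL=L^T$. Let $y$ be the vector of diagonal entries of $Y$. The matrix $C=[C_{ij}]$ has the two expressions
\[
C=y\one^T+\one y^T-Y-Y^T=c\one^T+\one c^T-2\diag(c)+\Delta .
\]
Multiplying by $L^T$ on the left and by $L$ on the right gives
\begin{equation}\label{eq:quad}
2L^T\diag(c)L=L+L^T+L^T\Delta L .
\end{equation}
Now $L_{ij}=\pi_j(\delta_{ij}-\pi_i\gamma_{ij})$, with $\delta_{ij}$ the Kronecker symbol, so $\sum_i|L_{ij}|\le2\pi_j$ by \eqref{eq:sums}. Take the $(j,k)$ entry of \eqref{eq:quad}, for $j\ne k$, and divide it by $\pi_j\pi_k$. We obtain
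\begin{equation}\label{eq:local}
\begin{aligned}
2\sum_ic_i\pi_i^2\gamma_{ij}\gamma_{ik}
&\le(2c_j\pi_j-1)\gamma_{jk}+(2c_k\pi_k-1)\gamma_{kj}+4\eta\\
&\le\gamma_{jk}+\gamma_{kj}+4\eta .
\end{aligned}
\end{equation}

\emph{Step 3: passage to the limit.} If the proposition fails, there is a sequence of triples $(\G,W,c)$ on $n$ nodes satisfying A1, A2 and \eqref{eq:margin}, with $\G$ not Hamiltonian and $\eta\to0$. By \eqref{eq:bounds} we may pass to a subsequence along which $o$ is constant, $W\to\bar W$, $\pi\to\bar\pi$ and $\gamma\to\bar\gamma$. Some entries of $\bar\pi$ may be zero.

By \eqref{eq:bounds} and Markov's inequality, each chain reaches $o$ within $4n$ steps with probability at least $1/2$, from any state. The same then holds for $\bar W$. So $\bar W$ has exactly one closed communicating class $\K$, its eigenvalue $1$ is simple, and its stationary distribution $\bar\pi$ has support $\K$. In particular, $p'(1)$ has a positive limit. For any $i$ and $j\ne i$, \eqref{eq:Clow} and \eqref{eq:margin} give
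\[
c_i\ge C_{ij}-c_j-\eta\ge1/\pi_j-c_j-\eta\ge2^{-n}p'(1)-\eta .
\]
Thus eventually all $c_i$ exceed a constant $\bar c>0$. All terms on the left of \eqref{eq:local} are then nonnegative. Keeping one of them and taking the limit yields
\begin{equation}\label{eq:limit}
2\bar c\,\bar\pi_i^2\,\bar\gamma_{ij}\bar\gamma_{ik}\le\bar\gamma_{jk}+\bar\gamma_{kj}\qquad(j\ne k).
\end{equation}

Let $\HH$ have an arc $i\to j$ whenever $\bar\gamma_{ij}>0$. Condition (1) of Lemma \ref{lem:graph} holds because $\bar w_{ij}=\bar\gamma_{ij}\bar\pi_j$ and $\K$ is a communicating class. Condition (2) follows from the limit of \eqref{eq:sums}, and condition (3) from \eqref{eq:limit}. So $\HH$ has a Hamiltonian cycle. Far enough along the sequence, $w_{ij}>0$ on all its arcs $i\to j$. Its reversal is then a Hamiltonian cycle of $\G$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\G$ satisfy A1 and let $\mu\in(0,1)$.
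\begin{enumerate}
\item[(i)] If $\G$ is Hamiltonian, then $\ q^{2/(\delta+1)}\le R^*(\G,\mu)\le q^{1/n}$.
\item[(ii)] If $\G$ is not Hamiltonian, then, with $\eta_n$ from Proposition \ref{prop:rigid},
\[
1-\frac{8\eps}{\eta_n\mu^2}\le R^*(\G,\mu)\le1-\frac{\eps}{\delta n^\delta}.
\]
\end{enumerate}
Consequently, for fixed $\G$ and $\eps\to0$, the gap $1-R^*(\G,\mu)$ has order $\sqrt\eps$ if $\G$ is Hamiltonian and order $\eps$ otherwise.
\end{theorem}

\begin{proof}
For the lower bounds it suffices to consider pairs $(W,\Omega)$ with $R<1$. The one in (i) is Lemma \ref{lem:main}(c). In case (ii), Lemma \ref{lem:main}(a) and Proposition \ref{prop:rigid} give $i\ne j$ with $|C_{ij}-c_i-c_j|>\eta_n$, and Lemma \ref{lem:main}(b) applies. The upper bound in (ii) is \eqref{eq:source}.

For the upper bound in (i), number the nodes along a Hamiltonian cycle. By Remark \ref{rem:cont} we may take $w_{i+1,i}=1$, with indices modulo $n$. Let all $\omega_i$ equal $\omega=1+q^2$. Then $T^n$ is block diagonal, and its blocks are the cyclic rearrangements of $\widehat M_n\cdots\widehat M_1$, which all have the same eigenvalues. This product is the SOR matrix
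\begin{equation}\label{eq:sor}
\widehat M_n\cdots\widehat M_1=(I-\omega F)^{-1}\big((1-\omega)I+\omega F^T\big)=I-\omega(I-\omega F)^{-1}A .
\end{equation}
Let $\lambda$ be an eigenvalue with unit eigenvector $x$, and put $v=\omega x^*Fx$. By \eqref{eq:numrad}, $|v|\le\omega\mu/2=q$. From \eqref{eq:sor}, $\lambda=(\bar v-q^2)/(1-v)$, where $\bar v$ is the complex conjugate. Since
\[
q^2|1-v|^2-|\bar v-q^2|^2=(1-q^2)(q^2-|v|^2)\ge0,
\]
we get $|\lambda|\le q$, and so $\rho(T)\le q^{1/n}$.
\end{proof}

Hamiltonicity is NP-complete \cite{karp}, and hence so is the problem of deciding which of the two orders a given network has. A square nearest-neighbour grid is Hamiltonian exactly when its side has an even number of nodes, which gives the example in the Introduction. On the directed ring $\delta+1=n$, so part (i) determines the optimal number of iterations per digit within a factor of $2$.

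\begin{remark}
For $n\ge4$ the lower bounds remain valid if $\Sm$ is restricted to matrices with $\|I-D^{-1}A\|_\infty$ exactly equal to $\mu$. Indeed, coupling a second, disjoint pair of unknowns with strength $\mu$ leaves \eqref{eq:factor} as a factor of the characteristic polynomial. The bounds thus cover rules that compute the parameters from this norm, such as the choice $\omega=2/\|D^{-1}A\|_\infty$ in \cite{dfix}.
\end{remark}

\section{Time-varying Network}

In \cite{dfix} the matrix $W$ in \eqref{eq:dfix} is also allowed to change with $k$. We now show that this removes the need for a Hamiltonian cycle, even with one constant relaxation parameter. For $\omega=2$ each local step is a reflection, so an estimate that spends two consecutive iterations at a node leaves it unchanged. An arbitrary closed walk can then play the role of the cycle. The proof checks that this survives when $\omega$ is lowered enough to produce convergence.

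For a $K$-periodic sequence $\{W^k\}$ with error matrices $T_k$, the convergence factor per iteration is $\rho(T_{K-1}\cdots T_0)^{1/K}$.

\begin{theorem}\label{thm:time}
Let $\G$ satisfy A1 and let $\mu\in(0,1)$. There are an integer $K\le2n^2$ and a $K$-periodic sequence of subgraphs $\G_k$ of $\G$, with weights $W^k$ satisfying A2 for $\G_k$, such that $\Omega=(2-\sqrt\eps/K)I$ gives
\[
\rho(T_{K-1}\cdots T_0)^{1/K}\le1-\frac{\sqrt\eps}{100K^3}\qquad\text{for all }A\in\Sm .
\]
Each $\G_k$ consists of the self-loops and at most one other link.
\end{theorem}

\begin{proof}
Take a closed walk in $\G$ of length at most $n^2$ that visits every node. List its nodes, omitting the final return, and write twice in a row each entry that is not the first occurrence of its node. Call the result $v_0,\dots,v_{K-1}$ and put $v_K=v_0$. Number the nodes in order of first occurrence.

For the moment, let $W^k$ be the identity matrix with row $v_{k+1}$ replaced by $u_{v_k}^T$. Then $e^{k+1}_{v_{k+1}}=\widehat M_{v_k}e^k_{v_k}$, while the other nodes use only their own estimates. Every node occurs among $v_1,\dots,v_K$, so $E^K$ depends only on $e^0_{v_0}$. The nonzero eigenvalues of $T_{K-1}\cdots T_0$ are therefore those of $\Phi=\widehat M_{v_{K-1}}\cdots\widehat M_{v_0}$.

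Put $t=\sqrt\eps/K$, $\omega=2-t$ and $\|x\|_A^2=x^*Ax$. Let $\Phi x=\lambda x$ with $\|x\|_A=1$, so that $\|x\|_2\le1/\sqrt\eps$. Define
\[
x^0=x,\qquad r_k=(Ax^k)_{v_k},\qquad x^{k+1}=x^k-\omega r_ku_{v_k},\qquad S=\sum_{k=0}^{K-1}|r_k| .
\]
Then $x^K=\lambda x$ and $\|x^{k+1}\|_A^2=\|x^k\|_A^2-\omega t|r_k|^2$. Since $1\le\omega\le2$,
\begin{equation}\label{eq:energy}
1-|\lambda|^2\ge tS^2/K,\qquad|1-\lambda|\,\|x\|_2\le2S .
\end{equation}
It remains to bound $S$ from below.

The matrices $P_i=I-2u_iu_i^TA$ preserve $\|\cdot\|_A$ and satisfy $P_i^2=I$. The doubled entries therefore cancel, and $P_{v_{K-1}}\cdots P_{v_0}=P_n\cdots P_1=:\Psi$. From $x^{k+1}=P_{v_k}x^k+tr_ku_{v_k}$ we get
\[
\lambda x=\Psi x+g,\qquad g=t\sum_{k=0}^{K-1}r_k\,P_{v_{K-1}}\cdots P_{v_{k+1}}u_{v_k}.
\]
We have $\|u_i\|_A=1$, and $P_i$ moves a vector $y$ with $\|y\|_A=1$ by the Euclidean distance $2|(Ay)_i|\le2$. Hence $\|g\|_2\le2KtS=2\sqrt\eps\,S$.

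By \eqref{eq:sor} with relaxation parameter $2$, $(I-2F)(I-\Psi)=2A$. Consequently
\[
2=(1-\lambda)\,x^*(I-2F)x+x^*(I-2F)g .
\]
Put $\ell=x^*Fx$. Then $2|\ell|\le\|x\|_2^2$ by \eqref{eq:numrad}, and $\|x\|_2^2-2\re\ell=\|x\|_A^2=1$. So
\[
|x^*(I-2F)x|^2=\|x\|_2^4-4\|x\|_2^2\re\ell+4|\ell|^2\le2\|x\|_2^2 .
\]
Together with \eqref{eq:energy} and $\|I-2F\|_2\le3$, this gives $2\le2\sqrt2\,S+6S$. Thus $S>1/5$, and
\[
|\lambda|^2\le1-\frac{\sqrt\eps}{25K^2},\qquad|\lambda|^{1/K}\le1-\frac{\sqrt\eps}{50K^3}.
\]
Finally, replace each $W^k$ by $(1-s)W^k+sI$ with $s>0$, so that all self-loops have positive weight. By the uniform continuity noted in Remark \ref{rem:cont}, the stated bound holds for all $A\in\Sm$ when $s$ is small enough.
\end{proof}

The links used in any $K$ consecutive iterations form a strongly connected graph. The sequence therefore meets the joint connectivity assumption of \cite{dfix}.

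\section{Symmetric Weights}

The experiments in \cite{dfix} use symmetric Metropolis weights and examine how the cost varies with the degree of the network. For fixed symmetric weights we can describe the worst case with explicit constants. Degrees below do not count self-loops.

\begin{lemma}\label{lem:omega}
If $W$ is symmetric, A1 and A2 hold, and $R(W,\Omega,\mu)<1$, then $\omega_i\,(W^2)_{ii}\le4$ for every $i$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:main}(a), $\omega_i>0$. The spectral theorem gives
\[
h(z):=\frac{zp_i(z)}{p(z)}=z+\omega_iw_{ii}+\sum_{l=1}^s\frac{\beta_l}{z-\lambda_l},
\]
where $-1\le\lambda_1<\dots<\lambda_s\le1$, all $\beta_l>0$, and $\sum_l\beta_l=\omega_i(W^2)_{ii}$. The function $h$ has $s+1$ zeros, all in the unit disc by Lemma \ref{lem:main}(a). It changes sign on each interval $(\lambda_l,\lambda_{l+1})$, so we may choose a zero $\xi_l$ there. Calling the two remaining zeros $z_1,z_2$, we have
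\[
h(z)=(z-z_1)(z-z_2)\frac{\prod_{l<s}(z-\xi_l)}{\prod_{l\le s}(z-\lambda_l)}
=(z-z_1)(z-z_2)\sum_{l=1}^s\frac{\alpha_l}{z-\lambda_l}.
\]
Here $\alpha_l>0$ by interlacing, and $\sum_l\alpha_l=1$ by the behaviour at infinity. Comparing residues gives $\beta_l=(\lambda_l-z_1)(\lambda_l-z_2)\alpha_l\le4\alpha_l$. Summing over $l$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:sym}
Let $\G$ be undirected and satisfy A1, and let $\mu\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\G$ is complete, then $R^*(\G,\mu)=q$. This value is attained by a symmetric $W$ satisfying A2 and a common relaxation parameter.
\item[(ii)] If $\G$ is not complete and has minimum degree $m$, then for every symmetric $W$ satisfying A2 and every $\Omega$,
\[
R(W,\Omega,\mu)\ge1-\frac{32(m+1)\,\eps}{n\mu^2}.
\]
\item[(iii)] Let $\G$ be $m$-regular, let $W$ have the Metropolis weights $1/(m+1)$, and put $\theta=1-\|W-J/n\|_2$. Then $\omega=\theta(m+1)/40$ gives
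\[
R(W,\omega I,\mu)\le1-\frac{\theta(m+1)\,\eps}{80n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:main}(c) with $\delta=1$ gives $R^*\ge q$. For the converse, let $\beta<\omega-1$ be the two positive roots of $x^2-(n-1)(1+q^2)x+q^2$. Then
\[
\beta(\omega-1)=q^2,\qquad\omega(1+\beta)=n(1+q^2),\qquad\beta<q .
\]
Also $\beta<1/(n-1)$. For $n=2$ this follows from $\beta<q$, and for $n\ge3$ the quadratic is negative at $1/(n-1)$. So $W=(1+\beta)J/n-\beta I$ is symmetric and stochastic with positive entries. We have
\[
Q(z)=\frac{J/n}{z-1}-\frac{\beta\,(I-J/n)}{z+\beta},\qquad
I+\omega A\odot Q(z)=\frac{(z-1)(z-q^2)I+(1+q^2)zA}{(z-1)(z+\beta)},
\]
where we used $A\odot J=A$ and $A\odot I=I$. By Lemma \ref{lem:det},
\[
\det(zI-T)=(z+\beta)^{n(n-2)}\prod_\lambda\big(z^2-(1+q^2)(1-\lambda)z+q^2\big),
\]
with $\lambda$ running over the eigenvalues of $A$. The quadratic factors are those of the heavy ball method with step $1+q^2$ and momentum $q^2$. Since $(1+q^2)|1-\lambda|\le2q$, their roots have modulus $q$. Thus $\rho(T)=q$.

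(ii) We may assume $R<1$. Let $i$ have degree $m$. As $\G$ is not complete, some $j\ne i$ is not adjacent to $i$. Put $x=u_i-u_j$. Here $\pi=\one/n$, and $Z$ is the inverse of $I-W$ on $\one^\perp$, where $I-W$ is positive definite. By the Cauchy--Schwarz inequality,
\[
4=(x^Tx)^2\le(x^TZx)\big(x^T(I-W)x\big)=(x^TZx)(2-w_{ii}-w_{jj}).
\]
By \eqref{eq:markov}, $C_{ij}=n\,x^TZx\ge2n$. Moreover $(W^2)_{ii}=\sum_kw_{ik}^2\ge1/(m+1)$, so $\omega_i\le4(m+1)$ by Lemma \ref{lem:omega}. Therefore
\[
C_{ij}-c_i-c_j\ge\frac n{\omega_i}+\frac n{\omega_j}\ge\frac n{4(m+1)},
\]
and Lemma \ref{lem:main}(b) gives the claim.

(iii) Let $V=W-J/n$. Its entries in absolute value, and its squared column norms, are at most $1/(m+1)$. So $|(V^k)_{ij}|\le(1-\theta)^{k-2}/(m+1)$ for $k\ge2$. For $|z|\ge1-\theta/2$, $z\ne1$, we obtain
\[
Q(z)=\frac{J/n}{z-1}+\widetilde Q(z),\qquad\widetilde Q(z)=\sum_{k\ge1}V^kz^{-k},\qquad
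|\widetilde Q_{ij}(z)|\le\frac{2+4/\theta}{m+1}\le\frac6{\theta(m+1)}.
\]
Since $\|\,|A|\,\|_2\le2$, it follows that $\|\omega A\odot\widetilde Q(z)\|_2\le3/10$.

Put $\alpha=\omega/n\le\theta/40$, and let $|z|\ge1-\alpha\eps/2$, $z\ne1$. For an eigenvalue $\lambda\in[\eps,2]$ of $A$ we have $|z-1+\alpha\lambda|\ge\alpha\lambda/2$, and hence $|z-1|\le3|z-1+\alpha\lambda|$. The normal matrix $I+\alpha A/(z-1)$ thus has an inverse of norm at most $3$. Adding $\omega A\odot\widetilde Q(z)$ leaves it invertible. As $p(z)\ne0$, Lemma \ref{lem:det} shows that $z$ is not an eigenvalue of $T$. Letting $z\to1$ in that lemma gives $\det(I-T)=p'(1)^n\det(\alpha A)\ne0$. So $\rho(T)\le1-\alpha\eps/2$.
\end{proof}

An $m$-regular network transmits $nm$ vectors per iteration. By part (ii), if it is not complete, fixed symmetric weights need at least order $n^2/\eps$ vectors per digit in the worst case as $\eps\to0$, whatever the degree. By part (iii), this order is attained whenever $\theta$ is bounded away from zero. The complete graph and the directed ring both need only $O(n^2/\sqrt\eps)$ vectors per digit.

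\section{Conclusions}

We have determined the best dependence on $\eps$ that DFIX can achieve with fixed nonnegative weights and fixed relaxation parameters, chosen from the network and $\mu$, in the worst case over the symmetric class $\Sm$. The order $1/\eps$ proved in \cite{dfix} is optimal exactly on the networks without a Hamiltonian cycle. On all other networks the optimal order is $1/\sqrt\eps$. Requiring symmetric weights confines the gain to the complete graph, while periodic weights extend it to every strongly connected network.

Two questions remain open. Our argument gives no explicit value for $\eta_n$, so it does not say how small $\eps$ must be before the two cases of Theorem \ref{thm:main} separate. It also does not cover parameters adapted to the individual entries of $A$.

\end{document}
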